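# A Short Stability Proof for Distributed Adaptive Consensus Control of High Order Nonlinear Networked Systems with Prescribed Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the main theorem of Hashim (arXiv:1904.11588) on adaptive leader tracking with prescribed performance. The agents have unknown high order dynamics and known invertible input matrices. They follow a bounded leader over a strongly connected digraph and start inside the performance bounds. The original gain condition depends on the state. When it holds along the solution, as the original proof requires, cooperative uniform ultimate boundedness follows almost directly. The same conclusion is also proved with no hypothesis on the solution, for every gain above a threshold fixed by the system and the size of the initial data. The controller is unchanged. One invariant box replaces the composite Lyapunov function and its matrix inequalities.

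## I. Introduction

In cooperative tracking, a group of agents must follow a leader that only some of them can observe. Das and Lewis [2] treated unknown first order dynamics on a digraph, and Zhang and Lewis [3] treated high order dynamics. Both use a quadratic Lyapunov function built from the graph. The construction of such functions is examined, and in some cases corrected, in [4].

Prescribed performance control, due to Bechlioulis and Rovithakis [5], also keeps the error between shrinking bounds. It was combined with neuro-adaptive tracking of high order agents in [6]. Hashim [1] proposed a controller with two adaptive vectors per agent. Theorem 1 of [1] asserts that this controller achieves cooperative uniform ultimate boundedness (UUB) under a gain condition.

The proof in [1], which follows [6], is the only one known to the present author. It occupies equations (44)–(69) of that paper and uses a four-term Lyapunov function, two Lyapunov matrices and Sylvester's criterion. It also has gaps. The state and a remainder term are treated as bounded without proof, and the estimate of the main negative term can fail (Example 1).

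This paper proves the theorem by bounding only the transformed error and its derivatives. Every other signal is then bounded, because the update laws are stable linear filters. The required bound is obtained under either of two hypotheses.

- The first is the gain condition of [1], imposed along the solution as in the proof there. This case is the original theorem. It is short because that condition already restricts the state.
- The second is a gain threshold that depends only on the system and the size of the initial data. This semiglobal case assumes nothing about the solution, and shows that the first hypothesis can be met.

The tools are classical. Weighted maximum norms for positive systems, and the robustness of such systems to diagonal scaling, are discussed in [7]. Fixing a bounded region before choosing a high gain is the semiglobal method of Teel and Praly [8]. Bounding a transformed error on the maximal interval of existence is standard for approximation-free controllers such as [9]. First-exit arguments are applied to a prescribed performance network of single integrators in [10]. The contribution here is to combine these ideas into a proof for the controller of [1].

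Section II fixes notation. Sections III and IV describe the network and the error transformation. Section V contains the controller, the theorem and its proof. Section VI gives two examples, and Section VII concludes.

## II. Mathematical Preliminaries and Basic Graph Theory

### A. Notation and Standard Facts

The maximum norm of a vector is $|\cdot|$, and $\mathbf 1$ is the vector of ones. Vector inequalities are entrywise. The largest and smallest singular values are $\bar\sigma(\cdot)$ and $\underline\sigma(\cdot)$.

Two textbook facts are used [11]. First, if $\Lambda$ is Hurwitz and $\dot z=\Lambda z+\phi$, variation of constants gives a constant $C=C(\Lambda)$ such that

$$|z(t)|\le C\Big(|z(t_0)|+\sup_{[t_0,t]}|\phi|\Big),\qquad \limsup_{t\to\infty}|z|\le C\limsup_{t\to\infty}|\phi|. \tag{1}$$

Second, consider a differential equation on an open domain, piecewise continuous in time and locally Lipschitz in the state. Each initial condition has a unique maximal solution. If its interval of existence is bounded, its graph leaves every compact subset of the domain.

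### B. Basic Graph Theory

There are $N\ge2$ followers. The adjacency matrix $A=[a_{ij}]$ is nonnegative with zero diagonal, and $j$ is a neighbor of $i$ if $a_{ij}>0$. Put $d_i=\sum_ja_{ij}$ and $L=\operatorname{diag}\{d_i\}-A$. Irreducibility of $L$ means that the digraph is strongly connected, and it implies $A\ne0$.

The links from the leader have weights $b_i\ge0$. Put $B=\operatorname{diag}\{b_i\}$ and $H=L+B$, so that

$$(Hz)_i=b_iz_i+\sum_ja_{ij}(z_i-z_j).$$

When each node has $P$ channels, $H$ acts on each channel separately.

## III. Problem Formulation

Follower $i$ has order $n\ge1$ (written $M_p$ in [1]), state $x_i=(x_i^1,\dots,x_i^n)$ with $x_i^j\in\mathbb R^P$, and output $y_i=x_i^1$. Its dynamics are

$$\dot x_i^j=x_i^{j+1}\quad(j<n),\qquad \dot x_i^n=f_i(t,x_i)+G_iu_i. \tag{2}$$

The leader has output $y_0=x_0^1$ and dynamics

$$\dot x_0^j=x_0^{j+1}\quad(j<n),\qquad \dot x_0^n=f_0(t,x_0). \tag{3}$$

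The functions $f_0,\dots,f_N$ are piecewise continuous in $t$ and locally Lipschitz in the state. Omitting the node index stacks the followers, and $G=\operatorname{diag}\{G_i\}$. The vectors $\underline x_0$ and $\underline f_0$ consist of $N$ copies of $x_0$ and $f_0$.

The neighborhood error $e=H(x^1-\underline x_0^1)$ has time derivatives

$$e^{(j)}=H(x^{j+1}-\underline x_0^{j+1})\quad(0\le j<n),\qquad e^{(n)}=H(f-\underline f_0+Gu). \tag{4}$$

## IV. Prescribed Performance

Formulas (5)–(10) hold for each node $i$ and channel $p$. These indices are suppressed, and the parameters may depend on them.

Let $\rho(t)=(\rho_0-\rho_\infty)\exp(-\ell t)+\rho_\infty$, where $\rho_0\ge\rho_\infty>0$ and $\ell>0$. Let $\underline\delta,\bar\delta\ge0$ with $w=(\bar\delta+\underline\delta)/2>0$. The performance requirement is

$$-\underline\delta\rho(t)<e(t)<\bar\delta\rho(t). \tag{5}$$

Inside these bounds, the transformed error $\varepsilon$ of [1] is defined by

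$$e=\rho\,\mathcal F(\varepsilon),\qquad \mathcal F(\varepsilon)=\tfrac12(\bar\delta-\underline\delta)+w\tanh\varepsilon. \tag{6}$$

Its derivative with respect to $e$ is

$$r=\frac1{\rho\,\mathcal F'(\varepsilon)}=\frac{\cosh^2\varepsilon}{w\rho}\ \ge\ \underline r:=\min_{i,p}\frac1{w\rho_0}>0. \tag{7}$$

Differentiating (6) repeatedly gives

$$e^{(j)}=r^{-1}\varepsilon^{(j)}+\Pi_j\big(t,\varepsilon,\dots,\varepsilon^{(j-1)}\big),\qquad 1\le j\le n. \tag{8}$$

Here $\Pi_j$ is a polynomial in $\rho,\dots,\rho^{(j)}$, in $\mathcal F(\varepsilon),\dots,\mathcal F^{(j)}(\varepsilon)$ and in $\dot\varepsilon,\dots,\varepsilon^{(j-1)}$. It is therefore bounded, uniformly in $t\ge0$, when $\varepsilon,\dots,\varepsilon^{(j-1)}$ are bounded.

The metric error $E$ and an auxiliary signal $s$ are

$$E=\varepsilon^{(n-1)}+\sum_{j=1}^{n-1}\lambda_j\varepsilon^{(j-1)},\qquad s=\sum_{j=1}^{n-1}\lambda_j\varepsilon^{(j)}, \tag{9}$$

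so that $\dot E=\varepsilon^{(n)}+s$. The vector $\Phi=(\varepsilon,\dots,\varepsilon^{(n-2)})^\top$ satisfies

$$\dot\Phi=\Lambda\Phi+(0,\dots,0,1)^\top E, \tag{10}$$

where $\Lambda$ is the companion matrix with last row $(-\lambda_1,\dots,-\lambda_{n-1})$. As in [1], $\Lambda$ is chosen Hurwitz. For $n=1$, $\Phi$ is absent and $E=\varepsilon$.

For the whole network, write

$$\xi=(\varepsilon,\dot\varepsilon,\dots,\varepsilon^{(n-1)}),\qquad \Omega_i=\operatorname{diag}\{r_i^1,\dots,r_i^P\},\qquad R=\operatorname{diag}\{\Omega_i\}.$$

By (4), (6) and (8), these are smooth functions of $(t,x,x_0)$ on the region (5).

**Definition 1** ([1], [2])**.** The leader trajectory is *cooperatively UUB* if there is a compact set $\Psi$ with the following property. For each initial disagreement $x(t_0)-\underline x_0(t_0)\in\Psi$ there are $\mathcal B$ and $t_f$, independent of $t_0\ge0$, such that $|x(t)-\underline x_0(t)|\le\mathcal B$ for $t>t_0+t_f$.

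## V. Adaptive Control Law and Stability Proof

**Assumption 1.** Each $G_i$ is known and invertible.

**Assumption 2.** The signals $x_0(t)$ and $f_0(t,x_0(t))$ are bounded. For $i\ge1$, $f_i$ is bounded on bounded sets of states, uniformly in $t$.

These follow from Assumptions 2 and 3 of [1], where $f_i=\theta_i|x_i|+\omega_i$ with $\theta_i$ and $\omega_i$ bounded. Both assumptions are in force below, with $L$ irreducible and $B\ne0$. Constants may depend on the graph, on the $G_i$, on the bounds in Assumption 2 and on the design parameters. They do not depend on the feedback gain $c$ unless this is stated.

**Lemma 1.** The matrix $H$ is invertible, $H^{-1}$ is entrywise nonnegative, and $q=H^{-1}\mathbf 1$ has positive entries. If $z\le hq$ and $z_i=hq_i$ for some scalar $h$ and node $i$, then $(Hz)_i\ge h$.

*Proof.* Suppose $Hz\ge0$ and $z$ has a negative minimum at node $i$. No term of $b_iz_i+\sum_ja_{ij}(z_i-z_j)$ is positive, so all of them vanish. Thus $b_i=0$ and every neighbor of $i$ also attains the minimum. Strong connectivity then gives $B=0$, a contradiction.

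Hence $Hz\ge0$ implies $z\ge0$. Applying this to $\pm z$ shows that the kernel is trivial, so $H^{-1}$ exists and is nonnegative. It has no zero row, so $q>0$. Finally, $(Hz)_i-h=(H(z-hq))_i=\sum_ja_{ij}(hq_j-z_j)\ge0$. ∎

**Lemma 2.** A bound on $\xi$ gives a bound on $(x,R)$, and conversely, uniformly in $t$.

*Proof.* By (7), bounding $R$ is equivalent to bounding $\varepsilon$. Given such a bound, (8) for $j=1,\dots,n-1$ in turn converts bounds on the $\varepsilon^{(j)}$ into bounds on the $e^{(j)}$, and conversely. By (4), Lemma 1 and boundedness of $x_0$, bounding $e,\dots,e^{(n-1)}$ is equivalent to bounding $x$. ∎

The controller and update laws of [1, (39), (42), (43)] are

$$u_i=-G_i^{-1}(cE_i+v_i),\qquad v_i=\hat\theta_i|x_i|+\hat\omega_i+(d_i+b_i)^{-1}\Omega_i^{-1}s_i, \tag{11}$$

$$\begin{aligned}\dot{\hat\theta}_i&=-k\Gamma_{1i}\hat\theta_i+\Gamma_{1i}(d_i+b_i)m_i\Omega_iE_i|x_i|,\\ \dot{\hat\omega}_i&=-k\Gamma_{2i}\hat\omega_i+\Gamma_{2i}(d_i+b_i)m_i\Omega_iE_i,\end{aligned} \tag{12}$$

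with $c,k,\Gamma_{1i},\Gamma_{2i}>0$. In [1] the weights $m_i$ are computed from the graph. Here they may be any constants.

Put $\mathcal M=\operatorname{diag}\{m_i\}$ and $Q=\mathcal MH+H^\top\mathcal M$. The gain condition [1, (41)], with its quantities $\gamma_1$ and $\gamma_2$ written out, is

$$c>\frac1{\underline\sigma(Q)\,\underline\sigma(R)}\left(\frac{\bar\sigma(\mathcal M)^2\,\bar\sigma(A)^2\,\bar\sigma(R)^2\,(1+x_M^2)}{4k}+\nu_0\right). \tag{13}$$

It presupposes $\underline\sigma(Q)>0$, and hence $\mathcal M\ne0$. The constant $\nu_0\ge0$ is $2g^2/\beta+\nu$ in the notation of [1], and its value is not needed. The symbol $x_M$ denotes an upper bound for $|x(t)|$, which is its role in [1, (52)]. The matrix $R$ also depends on the solution, and the proof in [1] uses (13) at every instant.

Solutions start at a time $t_0\ge0$ inside (5), where the controller is defined, with

$$|\xi(t_0)|,\ |\hat\theta(t_0)|,\ |\hat\omega(t_0)|\le S. \tag{14}$$

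Every start inside (5) satisfies (14) for some $S$.

**Theorem 1.** *Let $L$ be irreducible, let $B\ne0$, and let Assumptions 1 and 2 hold. For each $S>0$ there is a threshold $c^*=c^*(S)$ with the following property. Fix $c>0$, and consider the solutions of (2), (3), (11), (12) that satisfy (14) and at least one of these conditions:*

- **(G1)** *Inequality (13), with $x_M\ge|x(t)|$, holds throughout the maximal interval of existence.*
- **(G2)** *$c\ge c^*$.*

*These solutions exist and satisfy (5) for all $t\ge t_0$. The signals $x,\xi,\hat\theta,\hat\omega,u$ are bounded by a constant that depends on $S$ and $c$ but not on $t_0$. The outputs synchronize to within*

$$|y_i(t)-y_0(t)|\le q_i\max_{j,p}\big[\max\{\bar\delta_j^p,\underline\delta_j^p\}\,\rho_j^p(t)\big]. \tag{15}$$

*In particular, $x_0(t)$ is cooperatively UUB with respect to these solutions.*

Case (G1) is Theorem 1 of [1].

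*Proof.* **Step 1: It suffices to bound $\xi$.** Equations (4), (8), (9) and (11) give

$$\dot E=R\,(-cHE+W),\qquad W=H(f-\underline f_0-v)-\Pi_n+R^{-1}s. \tag{16}$$

Suppose that $|\xi|\le Z$ on an interval $I$ starting at $t_0$. Then $E$, $s$ and $\Pi_n$ are bounded on $I$, and so are $x$ and $R$ by Lemma 2. The laws (12) are thus Hurwitz linear systems with bounded inputs, and (1) bounds $\hat\theta$ and $\hat\omega$. By (7) and Assumption 2, $v$ and $W$ are bounded too. These bounds depend on $S$ and $Z$, but not on $c$, $t_0$ or $I$. In particular, there is a constant $K(S,Z)$ with

$$\sup_I|W|<K(S,Z). \tag{17}$$

Now suppose that $I$ is the maximal interval. The state is bounded, and $e/\rho=\mathcal F(\varepsilon)$ stays in a compact subset of $(-\underline\delta,\bar\delta)$. Hence $I=[t_0,\infty)$ and (5) holds. Equation (11) bounds $u$. By (4) and Lemma 1, $|y_i-y_0|\le q_i|e|$, which gives (15).

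For Definition 1, take any compact set $\Psi$ of disagreements on which $-\underline\delta\rho_\infty<e<\bar\delta\rho_\infty$. On $\Psi$, the ratio $e/\rho(t_0)$ lies in a compact subset of $(-\underline\delta,\bar\delta)$ that is independent of $t_0$. By Lemma 2, one $S$ serves for all of $\Psi$, all $t_0$ and any bounded set of initial estimates. The bound on $x$ then gives cooperative UUB with $t_f=0$.

**Step 2: The bound under (G1).** Drop $\nu_0$ from (13) and use $\underline\sigma(R)\le\bar\sigma(R)$. This leaves

$$c>\kappa\,\bar\sigma(R)\,(1+x_M^2),\qquad \kappa=\frac{\bar\sigma(\mathcal M)^2\,\bar\sigma(A)^2}{4k\,\underline\sigma(Q)}>0. \tag{18}$$

Thus $\bar\sigma(R)<c/\kappa$ and $|x|^2<c/(\kappa\underline r)$ on the maximal interval. Lemma 2 bounds $\xi$ there in terms of $c$.

**Step 3: The bound under (G2).** Choose $h_0=h_0(S)$ so that (14) implies $|E_i(t_0)|<h_0q_i$ for all $i$. As long as $|E_i|\le h_0q_i$ for all $i$, estimate (1) applied to (10) bounds $\Phi$, and (9) then bounds $\varepsilon^{(n-1)}$. So $|\xi|\le Z$ during that time, for some $Z=Z(S)$. Define

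$$K=K(S,Z),\qquad c^*=K/h_0,\qquad \mu=\underline r/|q|.$$

For $c\ge c^*$, let

$$h(t)=\frac Kc+\Big(h_0-\frac Kc\Big)\exp\big(-c\mu(t-t_0)\big).$$

Then $K/c\le h\le h_0$ and $\dot h=-\mu(ch-K)$. We claim that, on the maximal interval,

$$|E_i(t)|<h(t)\,q_i\qquad\text{for all }i. \tag{19}$$

This holds at $t_0$. If it first fails at $t_1$, then $\pm E_i^p(t_1)=h(t_1)q_i$ for some node $i$, channel $p$ and choice of sign. Since $h\le h_0$, the bound (17) holds on $[t_0,t_1]$. Lemma 1, applied to $z=\pm(E_1^p,\dots,E_N^p)^\top$, gives $\pm(HE)_i^p\ge h$ at $t_1$. By (16), the left derivative at $t_1$ satisfies

$$\pm\dot E_i^p<-r_i^p\,(ch-K)\le-q_i\mu\,(ch-K)=q_i\dot h.$$

But $\pm E_i^p-hq_i$ reaches zero from below at $t_1$, so its left derivative there is nonnegative. This contradiction proves (19). Hence $|\xi|\le Z$ on the maximal interval, and Step 1 completes the proof. ∎

**Remark 1 (Meeting the original gain condition).** Suppose $\underline\sigma(Q)>0$. For $c\ge c^*$, Step 3 and Lemma 2 give bounds $|x|\le X$ and $\bar\sigma(R)\le\bar r$ that are independent of $c$. With $x_M=X$, the right side of (13) is then bounded independently of $c$. So for all large $c$, every solution satisfying (14) satisfies (G1).

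Condition (13) can also be checked in advance. Fix a constant $x_M\ge X$ with $\kappa\underline r(1+x_M^2)\ge c^*$. If (13) holds with this $x_M$ at the single instant $t_0$, then (18) gives $c>c^*$. The theorem applies, and $|x(t)|\le x_M$ becomes a conclusion.

**Remark 2 (Notes on the design parameters).** Under (G2), estimates (19) and (1), with (9) and (10), give $\limsup_{t\to\infty}|\xi|=O(1/c)$. For $j\ge1$, every term of $e^{(j)}$ contains a derivative of $\varepsilon$ or a derivative of $\rho$, and the latter tends to zero. Hence, for fixed $S$,

$$\limsup_{t\to\infty}\big|e-\tfrac12(\bar\delta-\underline\delta)\rho_\infty\big|=O(1/c),\qquad \limsup_{t\to\infty}|x_i^j-x_0^j|=O(1/c)\quad(2\le j\le n).$$

With symmetric bounds $\bar\delta=\underline\delta$, the whole state therefore synchronizes to within $O(1/c)$. The threshold $c^*$ depends on $S$, just as (13) depends on $R$ and $x_M$. No claim is made that one gain serves all initial conditions.

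## VI. Examples

**Example 1 (SISO: why a box is used).** Take two followers with $a_{12}=a_{21}=b_1=b_2=1$. Then $q=\mathbf 1$, and the weights of [1] give $\mathcal M=I$. For $n\ge2$, the values of $\varepsilon$ and $E$ can be chosen independently. At an instant when $w\rho=1$, choose them so that $R=\operatorname{diag}\{1,16\}$ and $E=(4,1)^\top$. Then

$$RHE=(7,-32)^\top,\qquad -cE^\top\mathcal MRHE=4c>0.$$

The passage from (48) to (52) in [1] bounds this term by $-c\,\underline\sigma(R)\,\underline\sigma(Q)\,E^\top E$, which is negative. In fact the feedback increases the quadratic function at this point. It still decreases the largest component $E_1$, which is all that Step 3 needs.

**Example 2 (MIMO: superlinear dynamics).** The second simulation in [1] has $n=P=2$, a sinusoidal leader, and agent dynamics with a term of degree four in the state. Such dynamics cannot be written globally as $\theta_i|x_i|+\omega_i$ with bounded $\theta_i$ and $\omega_i$. They do satisfy Assumption 2. With $G_i=I$, Theorem 1 covers these agents on every strongly connected digraph with $B\ne0$, for initial data satisfying (14) and $c\ge c^*(S)$.

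## VII. Conclusion

The tracking theorem of [1] has been proved for the original controller, with its gain condition imposed along the solution. It has also been proved for every gain above a threshold determined by the system and the size of the initial data. The proof rests on two observations. The leakage terms bound the estimates whenever the transformed error and its derivatives are bounded. The feedback $-cRHE$ points into a weighted box for every positive diagonal $R$. No parameter errors or Lyapunov equations are needed.
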